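# Sharing a Resource Among Action-Dependent Servers: A Sharp Erlang Bound Under Fatigue and Inapproximability Under Warm-Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ discrete-time queues, each attended by a non-preemptive server whose activity state rises with work, falls with rest, and sets the task completion probability. At most $m<N$ servers may work at once. Lin, Martins and La computed the least utilization rate at which one such server sustains a given service rate. We determine what these single-server quantities imply for the shared system.

(i) Suppose that completion probabilities are non-increasing in the activity state, and that the least utilization rates for service rates $\nu_1,\dots,\nu_N$ sum to $a$. Then a finite-memory scheduler stabilizes any arrival rates below $(1-E_m(a))\nu_i$, where $E_m$ is Erlang's loss formula. No larger factor depending only on $m$ and $a$ is valid, whatever the scheduler.

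(ii) Under the same assumption and for $m=1$, we find, up to its boundary, the largest set of arrival rates that utilization data can guarantee irrespective of the time unit.

(iii) If monotonicity may fail at the lowest activity state, the stability region can reproduce the stable set polytope of any graph, up to scale and a factor arbitrarily close to $m$. For every fixed $m$ and $\varepsilon>0$, with parameters given in binary, the largest stabilizable common arrival rate is then NP-hard to approximate within $N^{1-\varepsilon}$.

## I. Introduction

This article works within the discrete-time framework of [1], [2]. There, a scheduler releases queued tasks to a non-preemptive server whose *activity state* drifts up with work and down with rest. A function $\mu$ of this state gives the probability of finishing a task in one slot. The state may stand for an operator's fatigue or for the depletion of a battery. The main outcome of [1] is a method to compute the *utilization function* $\mathscr U$, where $\mathscr U(\nu)$ is the least fraction of time that the server must work to sustain the rate $\nu$.

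One reason to keep utilization low is that a working server occupies something that others need, such as a channel or a console. We therefore let $N$ servers, each with its own queue and parameters, share $m$ units of a resource. Stability under arrival rates $\lambda_i$ requires

$$\sum_i\mathscr U_i(\lambda_i)\le m. \tag{1}$$

This condition is not sufficient, because a server may find no free unit when it is fit to work.

### A. Problem Statements and Comparison to [1]

The linear program (LP) of [1] has exponentially many variables when it is written for the joint state of $N$ servers. This leads to three problems.

**Problem 1.** From the individual utilization functions, identify arrival rates that can be stabilized, and design a scheduler that stabilizes them.

**Problem 2.** Determine whether some other scheduler, however complex, admits a better guarantee of this kind.

**Problem 3.** The results of [1], [2] hold for every $\mu$. Determine whether any tractable stabilizability test for the shared system can be accurate in the same generality.

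### B. Overview of Main Results and Technical Approach

For non-increasing $\mu$, Theorem 1 shows that the sum of the utilization rates plays the role of the offered load in Erlang's formula. The guarantee does not depend on the number of servers, their state spaces or their time scales. Theorem 2 shows that the factor is optimal. For one unit, Theorem 3 finds the entire region that the utilization functions can guarantee.

Theorem 4 answers Problem 3 in the negative, unless P = NP. One additional state, in which a fully rested server performs poorly, lets the servers encode an arbitrary conflict graph. Thus the shape of $\mu$, which is immaterial to the methods of [1], separates a sharp constant-factor theory from almost total inapproximability.

Our scheduler simulates a *shadow* of each server. Unlike a real server, a shadow can be frozen while it waits, and this gives the shadows a product-form distribution. A coupling keeps each real server at least as rested as its shadow. The converse results rely on rare, long tasks.

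### C. Related Literature

Savla and Frazzoli [3] introduced task release control for a utilization-dependent server. Schedulability tests that add utilizations go back to Liu and Layland [4], who treated periodic tasks.

Our servers are restless bandit arms, and (1) corresponds to Whittle's relaxation [5]. General restless bandits are PSPACE-hard [6]. Glazebrook et al. [7] derived index policies for arms that tire and recover. Guha, Munagala and Shi [8] obtained a factor of $1/2$ for a different class of monotone arms, also with multiple plays of varying durations. They proved hardness of approximation when their monotonicity condition is dropped. For deterministic recharging arms and plays of unit length, [9] gives a factor $1-O(m^{-1/2})$. Our results give the exact constant for stochastic non-preemptive servers, and locate the hardness inside the birth–death model of [1].

Several of our tools are known. Truncated product forms are classical [10], and Jiang and Walrand [11] tuned their weights to meet prescribed rates. Erlang's formula appears as a guarantee for reusable resources in [12]. Simulated copies of arms are used in [13].

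The work closest to Theorem 1 is that of Aminian, Niazadeh and Nuti [14] on stationary contention resolution. They obtain the constant $1-E_m(a)$ from a maximum-entropy distribution, show that it is optimal among stationary schemes, and apply it to exogenous requests. Lemma 3 below is their inequality, which we reprove for completeness. Here, the timing and duration of requests depend on earlier decisions, and the converse must cover all schedulers.

### D. Paper Structure

The framework is described in §II and the main results are stated in §III. We construct the scheduler in §IV, prove that the Erlang factor is sharp in §V, and encode graphs in §VI. Conclusions follow in §VII. Three longer proofs are in the appendices.

## II. Technical Framework and Key Definitions

### A. Stochastic Discrete-Time Framework

Throughout, $1\le m<N$. Each server follows the model of [1], with its own parameters. We omit the server index when no confusion can arise.

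A server has an activity state $S_k\in\{1,\dots,n\}$ and is either *available* or *busy*. In slot $k$, it either works or rests.

- If it works in state $s$, it completes its task with probability $\mu(s)\in(0,1)$, and otherwise it is busy in the next slot. Independently, its activity state rises to $s+1$ with probability $\rho_{s,s+1}$.
- If it rests in state $s$, its activity state descends to $s-1$ with probability $\rho_{s,s-1}$.

These transition probabilities lie in $(0,1)$, except that $\rho_{1,0}=\rho_{n,n+1}=0$. A busy server must work, a server with an empty queue must rest, and **at most $m$ servers work in any slot**.

Queue $i$ has length $Q_{i,k}$ and receives Bernoulli arrivals of rate $\lambda_i$. Given the current states and actions, the arrivals and the transitions of different servers are independent. The initial state is fixed and has at most $m$ busy servers.

**Definition 1 (Stabilizability).** A policy is any causal, possibly randomized, rule that respects these constraints. It is *stabilizing* if $\limsup_{T} T^{-1}\sum_{k<T}\mathbb E Q_{i,k}<\infty$ for every $i$. The set of vectors $\lambda$ that admit a stabilizing policy is denoted by $\Lambda$.

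Unlike [1], we allow policies with memory, so we express stability through mean queue lengths.

**Definition 2 (Server classes).** A server is *fatiguing* if $\mu(1)\ge\dots\ge\mu(n)$. It is a *warm-up server* if $\mu(1)<\mu(2)$ and $\mu(2)\ge\dots\ge\mu(n)$.

A task being served in state $s<n$ is later served in state $s+1$ with the *passage probability*

$$\alpha_s=\frac{\rho_{s,s+1}(1-\mu(s))}{\mu(s)+\rho_{s,s+1}(1-\mu(s))}. \tag{2}$$

Any value in $(0,1-\mu(s))$ can be prescribed by choosing $\rho_{s,s+1}$.

### B. Utilization Function

Let $w_s$ be the mean duration of a task started in state $s$. Let $r_s$ be the mean rest time needed afterwards to return to $s$. Equivalently, $r_s$ is the mean increase of $h(S_k)$ during the task, where

$$h(s):=\sum_{l=2}^s\frac1{\rho_{l,l-1}}.$$

Consider a server with an unlimited supply of tasks that starts one whenever it is available in a state at most $s$. In steady state, all its tasks start in $s$. Its service and utilization rates are therefore $(1,w_s)/(w_s+r_s)$.

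Let $\mathbb H$ be the convex hull of these $n$ points and the origin. Its lower boundary is

$$\mathscr U(\nu):=\min\Big\{\sum_s y_sw_s:\ y\ge0,\ \sum_sy_s=\nu,\ \sum_sy_s(w_s+r_s)\le1\Big\}. \tag{3}$$

We set $\mathscr U(\nu)=\infty$ when $\nu$ exceeds $\bar\nu^*:=\max_s(w_s+r_s)^{-1}$. The function $\mathscr U$ is convex and non-decreasing. By [1, Corollary 1 and §IV-A], it equals the infimum utilization rate over stabilizing single-server policies on $(0,\bar\nu^*)$. Our proofs use (3) as the definition.

### C. Auxiliary Process and Preliminary Results

As in [1], we remove the queues. Let $\mathbf Y_k$ collect the states of the servers and $\mathbf A_k$ their actions.

**Definition 3 (Stationary run).** A *stationary run* is a stationary process $(\mathbf Y_k,\mathbf A_k)_{k\in\mathbb Z}$ that obeys the server dynamics, non-preemption and the limit of $m$ working servers, with tasks always on hand. The *service rate* of a server is its probability of completing a task in slot 0.

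**Lemma 1.** *(i) If $\lambda\in\Lambda$, some stationary run has service rates $\lambda$.*

*(ii) In a stationary run, suppose that a server has service rate $\nu$ and starts a task in state $s$ in slot 0 with probability $y_s$. Then $\sum_sy_s=\nu$,*

$$P(\text{it works})=\sum_sy_sw_s,\qquad \mathbb E\big(h(S_1)-h(S_0)\big)^+=\sum_sy_sr_s, \tag{4}$$

*and $\mathscr U(\nu)\le P(\text{it works})$. In particular, every $\lambda\in\Lambda$ satisfies (1).*

*Proof.* (i) Under a stabilizing policy, $\sum_i\mathbb EQ_{i,T}$ is bounded along some sequence of times $T$. Along a subsequence, the law of $(\mathbf Y_k,\mathbf A_k)$ averaged over $k<T$ converges. Given the actions, the server transitions do not involve the queues, so the limit satisfies the balance equations. It is therefore stationary under the policy given by its conditional action probabilities. Its service rates are $\lambda$ because $\mathbb EQ_{i,T}/T\to0$.

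(ii) Starts and completions alternate, so they have the same rate. Assigning each working slot to the start of its task gives (4), by stationarity. A resting slot lowers $h(S_k)$ by at most 1 in conditional mean. Since the total drift is zero, $\sum_sy_sr_s\le P(\text{it rests})$. Hence $y$ is feasible in (3). ∎

In a stationary run, every set $B$ of joint states is entered and left at the same rate. Moreover, if $0\le\psi\le c$, then

$$\mathbb E[\psi(\mathbf Y_1)-\psi(\mathbf Y_0);\ \mathbf Y_0\in B]\le c\,P(\mathbf Y_0\in B,\ \mathbf Y_1\notin B), \tag{5}$$

because the left side equals $\mathbb E[\psi(\mathbf Y_1)(1_B(\mathbf Y_0)-1_B(\mathbf Y_1))]$.

**Lemma 2.** *Divide time into frames of $T$ slots. Suppose that, whenever a queue exceeds $T$ at the start of a frame, its conditional mean change over the frame is at most $-c<0$. Then its time-averaged mean length is bounded.*

*Proof.* The queue changes by at most $T$ in a frame. Thus

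$$\mathbb E[Q_{(l+1)T}^2-Q_{lT}^2]\le3T^2+2cT-2c\,\mathbb EQ_{lT}.$$

Summing over $l$ proves the claim. ∎

## III. Main Results

Erlang's loss formula is

$$E_m(a):=\frac{a^m/m!}{\sum_{k=0}^ma^k/k!}.$$

Since $1/E_m(a)=\sum_{l=0}^m\frac{m!}{(m-l)!}a^{-l}$, it increases with $a$ and decreases with $m$.

**Theorem 1.** *Let the servers be fatiguing and let $\nu_i\in(0,\bar\nu_i^*]$. Set*

$$a:=\sum_i\mathscr U_i(\nu_i),\qquad \gamma:=1-E_m(a).$$

*If $\lambda_i<\gamma\nu_i$ for all $i$, then a randomized policy with finite memory is stabilizing. For any $\delta>0$, it can be chosen so that server $i$ works a long-run fraction of time at most $\gamma\,\mathscr U_i(\nu_i)+\delta$.*

The proof uses Proposition 1 and Lemma 3, which are established in §IV.

*Proof.* Put $x_i=\gamma\,\mathscr U_i(\nu_i)\in(0,1)$. Lemma 3 provides $u\in(0,1)^N$ such that the numbers $\gamma_i=\gamma_i(u)$, defined in (9), satisfy $\gamma_iu_i=x_i$ and $\gamma_i\ge\gamma$. Since $\mathbb H_i$ is convex and contains the origin, it contains

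$$\frac{\gamma}{\gamma_i}\big(\nu_i,\mathscr U_i(\nu_i)\big)=\Big(\frac{\gamma\nu_i}{\gamma_i},\,u_i\Big).$$

Apply Proposition 1 to these points. ∎

**Theorem 2.** *Let $m\ge1$, $a>0$ and $1-E_m(a)<\gamma\le1$. There are $N$ identical fatiguing servers, with two activity states each, and a rate $\nu>0$ such that $N\mathscr U(\nu)\le a$ and $(\gamma\nu,\dots,\gamma\nu)\notin\Lambda$.*

The proof is in §V. Let $\Lambda_U$ be the polytope of nonnegative vectors that satisfy (1).

**Corollary 1.** *For fatiguing servers, $\gamma\Lambda_U\subseteq\Lambda\subseteq\Lambda_U$ whenever $0<\gamma<1-E_m(m)$. For every $\gamma>1-E_m(m)$, the first inclusion fails for some fatiguing servers.*

*Proof.* Every point of $\Lambda_U$ is a limit of positive points of $\Lambda_U$, to which Theorem 1 applies with $a\le m$. This gives the first inclusion. Lemma 1 and Theorem 2 give the other claims. ∎

**Remark 1 (Solution of Problem 1).** For fatiguing servers, an LP of polynomial size determines $\Lambda$ up to the factor $1-E_m(m)$. This factor is $1/2$ for $m=1$, is $3/5$ for $m=2$, and behaves as $1-\sqrt{2/(\pi m)}$ for large $m$. As an example of Theorem 1, suppose that the utilization rates sum to 10. Then 10 units support more than 78% of every $\nu_i$, and 15 units support more than 96%.

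For a single unit, we can use the utilization functions in full. Let $\Lambda_1$ be the polytope of vectors $\lambda$ for which some $y\ge0$ satisfies

$$\sum_sy_{is}=\lambda_i,\qquad \sum_sy_{is}r_{is}+\sum_{j}\sum_sy_{js}w_{js}\le1,\qquad i=1,\dots,N. \tag{6}$$

This set depends only on the utilization functions. Indeed, by (3), a positive $\lambda$ lies in $\Lambda_1$ exactly when some $x\ge0$ satisfies

$$c_i:=1-\sum_{j\ne i}x_j>0,\qquad c_i\,\mathscr U_i(\lambda_i/c_i)\le x_i,\qquad i=1,\dots,N. \tag{7}$$

In one direction, take $x_i=\sum_sy_{is}w_{is}$. In the other, multiply the minimizer in (3) by $c_i$.

**Theorem 3.** *Let $m=1$ and let the servers be fatiguing.*

*(i) The interior of $\Lambda_1$ is contained in $\Lambda$.*

*(ii) Let $\lambda\in[0,1]^N\setminus\Lambda_1$ and $\delta>0$. There are $L\ge1$ and $N$ fatiguing servers for which $\lambda/L$ is not stabilizable, although their utilization functions satisfy*

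$$\mathscr U_i\big(\nu/(1+\delta)\big)\le\mathscr U_i'(\nu/L)\le\mathscr U_i(\nu),\qquad\nu\ge0. \tag{8}$$

Part (i) is proved in §IV and part (ii) in Appendix A.

**Remark 2 (Solution of Problem 2).** Theorem 2 shows that the Erlang factor cannot be improved for any $m$ and $a$. For $m=1$, consider all fatiguing servers whose utilization functions, after a common change of time unit, are at most the given ones. By Theorem 3 and (7), the rates guaranteed for all of them form $\Lambda_1$, up to its boundary.

We now turn to warm-up servers. For a graph $G$, let $\mathrm{STAB}(G)$ be the convex hull of the indicator vectors of its independent sets.

**Theorem 4.** *Let $G$ have $N>m$ vertices and let $\delta\in(0,1)$ be rational. In time polynomial in $N$ and the bit length of $\delta$, one can construct an integer $R$ and $N$ warm-up servers with rational parameters such that*

$$\sum_i\mathscr U_i\Big(\frac{1-\delta}R\Big)\le\delta$$

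*and*

$$(1-\delta)\,\mathrm{STAB}(G)\ \subseteq\ R\Lambda\ \subseteq\ (m+\delta)\,\mathrm{STAB}(G).$$

The proof is in §VI. Write $\lambda^{\rm sym}:=\sup\{c:c\mathbf 1\in\Lambda\}$.

**Corollary 2.** *Fix $m\ge1$ and $\varepsilon\in(0,1)$. For warm-up servers with rational parameters given in binary, it is NP-hard to approximate $\lambda^{\rm sym}$ within a factor $N^{1-\varepsilon}$.*

*Proof.* For $c\geq 0$, we have $c\mathbf 1\in\mathrm{STAB}(G)$ exactly when $c\le1/\chi_f$, where $\chi_f$ is the fractional chromatic number. Theorem 4 with $\delta=1/2$ gives

$$\frac1{2\chi_f}\le R\lambda^{\rm sym}\le\frac{m+1}{\chi_f}.$$

The chromatic number satisfies $\chi_f\le\chi\le(1+\ln N)\chi_f$ [15]. The stated approximation would therefore approximate $\chi$ within $N^{1-\varepsilon/2}$ for large $N$. This is NP-hard [16]. ∎

**Remark 3 (Solution of Problem 3).** For arbitrary $\mu$, one can give the units to $m$ randomly chosen servers in each long frame and let them use their best thresholds. By Lemma 2, this stabilizes any rates $\lambda_i<(m/N)\bar\nu_i^*$. For warm-up servers, Corollary 2 shows that this trivial approximation is essentially the best tractable one, unless P = NP. Taking $G$ complete shows, unconditionally, that the factor in Theorem 1 can drop to nearly $m/N$ even when the total utilization is arbitrarily small.

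## IV. A Scheduler Based on Shadow Servers

For $u\in(0,1)^N$, form a random set $A$ by including each $i$ independently with probability $u_i$. Let $P_u$ be its law conditioned on $|A|\le m$, and define

$$\gamma_i(u):=P_u\big(|A\setminus\{i\}|<m\big). \tag{9}$$

Conditioning on $A\setminus\{i\}$ shows that $P_u(i\in A)=\gamma_i(u)u_i$.

**Proposition 1.** *Let the servers be fatiguing. Suppose that $(\nu_i,u_i)\in\mathbb H_i$, $0<u_i<1$ and $\lambda_i<\gamma_i(u)\nu_i$ for all $i$. For every $\delta>0$, there is a stabilizing randomized finite-memory policy under which server $i$ works a long-run fraction of time at most $\gamma_i(u)u_i+\delta$.*

*Proof.* **Step 1: individual shadows.** Consider server $i$ alone, with unlimited tasks. An *occupation measure* is a distribution on its admissible state–action pairs that satisfies the balance equations. Mixing the occupation measures of the threshold policies and of permanent rest gives one with task start rate $\nu_i$ and utilization $u_i$.

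The policy that works with probability $1/2$ whenever the server is available has a strictly positive occupation measure. Mix in a small amount of it. Since $\gamma_i$ is continuous and the hypothesis on $\lambda_i$ is strict, we may assume that $(\nu_i,u_i)$ comes from a strictly positive occupation measure $\ell_i$. The perturbation accounts for $\delta$.

Shadow $i$ is the Markov chain on state–action pairs that makes a server transition and then draws its next action from the conditional law under $\ell_i$. It preserves $\ell_i$.

**Step 2: joint evolution.** Each shadow starts in the state of its real server, with the action "work" if it is busy and "rest" otherwise. At the end of each slot, update the shadows in the order $1,\dots,N$:

> If $m$ other shadows currently have the action "work", shadow $i$ is left unchanged. Otherwise, it takes one step.

At most $m$ shadows ever work, and a working shadow is never frozen. Let $\Pi$ be the product of the $\ell_i$, conditioned on at most $m$ shadows working.

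Fix the shadows other than $i$. If fewer than $m$ of them work, the conditional law of shadow $i$ under $\Pi$ is $\ell_i$, which its step preserves. Otherwise, the update does nothing. Every update therefore preserves $\Pi$, and so does the whole sweep.

From any configuration, all shadows can finish their tasks and then rest until they reach state 1. Hence $\Pi$ is the only stationary distribution. It gives each working pair $z$ of shadow $i$ the probability $\gamma_i(u)\ell_i(z)$. Thus shadow $i$ starts tasks at rate $\gamma_i(u)\nu_i$ and has utilization $\gamma_i(u)u_i$.

**Step 3: coupling.** Real server $i$ starts a task when its shadow starts one and its queue is nonempty. In each slot, drive the server and its shadow by the same independent uniform variables $U,U'$, as follows:

- Work in state $s$ raises the state if $U\le\rho_{s,s+1}$, and completes the task if $U'\le\mu(s)$.
- Rest in state $s$ lowers the state if $U\le\rho_{s,s-1}$.

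The scheduler need not observe $U$ and $U'$. After the slot, it samples them from their conditional law given the observed transition. This yields the same joint law, so the policy is causal.

Write $S$ and $\bar S$ for the real and shadow activity states. We claim that $S\le\bar S$ at all times, and that the real server is busy only if its shadow is.

Suppose that this holds in some slot. Then the real server works only if its shadow does. If both take the same action, the order is preserved, since they move together when equal and otherwise the gap shrinks by at most one. If the real server rests while the shadow works or is frozen, the order is also preserved. Finally, if the real server is busy in the next slot, then

$$U'>\mu(S)\ge\mu(\bar S),$$

so the shadow is busy too. This proves the claim.

It follows that at most $m$ real servers work, that each is available whenever its shadow starts a task, and that the utilization bound holds.

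**Step 4: stability.** The shadows form a finite Markov chain with a unique stationary distribution. For large $T$, the mean number of starts of shadow $i$ in a frame exceeds $\lambda_iT+2$, from every configuration. If the queue exceeds $T$ at the start of the frame, each of these is a real start, and all but possibly the last are completed within the frame. Lemma 2 applies. ∎

The following inequality is from [14].

**Lemma 3.** *Let $x\in(0,1)^N$ satisfy $\sum_ix_i=a(1-E_m(a))$ for some $a>0$. There is $u\in(0,1)^N$ with $\gamma_i(u)u_i=x_i$ and $\gamma_i(u)\ge1-E_m(a)$ for all $i$.*

*Proof.* Let $q_k\propto a^k/k!$ on $\{0,\dots,m\}$. Then $q_m=E_m(a)$, and the mean of $q$ is $a(1-E_m(a))<m$. Thus $x$ is interior to the convex hull of the indicators of sets of size at most $m$. Consequently,

$$\theta\mapsto\log\sum_{|A|\le m}\exp\Big(\sum_{i\in A}\theta_i\Big)-\theta\cdot x$$

is coercive. At a minimizer, put $u_i=e^{\theta_i}/(1+e^{\theta_i})$. The first-order conditions read $P_u(i\in A)=x_i$.

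The law $p$ of $|A|$ has the same mean as $q$. Also, $p_k$ is proportional to the $k$th elementary symmetric polynomial in the $e^{\theta_i}$. By Newton's inequalities, $k!\,p_k$ is log-concave, and hence so is $p_k/q_k$.

Suppose that $p_m>q_m$. Then $\{k:p_k\ge q_k\}$ is an interval $\{k_0,\dots,m\}$, and

$$0=\sum_k\big(k-k_0+\tfrac12\big)(p_k-q_k)>0,$$

a contradiction. Therefore $\gamma_i(u)\ge1-p_m\ge1-E_m(a)$. ∎

*Proof of Theorem 3(i).* Choose $y\ge0$ that satisfies the inequalities in (6) strictly and has $\nu_i:=\sum_sy_{is}>\lambda_i$. Put

$$x_i=\sum_sy_{is}w_{is},\qquad x_0=1-\sum_{i\ge1}x_i>0,\qquad u_i=\frac{x_i}{x_0+x_i}.$$

Then $P_u(\emptyset)=x_0$, $P_u(\{i\})=x_i$ and $\gamma_i(u)=x_0+x_i$. By (6), $\sum_sy_{is}(w_{is}+r_{is})\le\gamma_i(u)$. Hence $(\nu_i/\gamma_i(u),u_i)\in\mathbb H_i$, and Proposition 1 applies. ∎

## V. Sharpness of the Erlang Factor

We construct servers whose tasks almost always take one slot, but occasionally take very long. The recovery time limits the rate at which long tasks can begin, so the system behaves as a loss system.

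*Proof of Theorem 2.* Choose $b\in(0,a)$ with $1-E_m(b)<\gamma$. For large $N$ and small $\eta>0$, put $L=N^2$ and

$$\mu(1)=1-\frac{2bL\eta}{N},\qquad\mu(2)=\eta,\qquad\rho_{1,2}=\frac12,\qquad\rho_{2,1}=\frac1{2L}.$$

As $\eta\to0$, we have $w_1\to1+bN$ and $r_1\to L$. Let $\nu=1/(w_1+r_1)$. If $\eta\to0$ and then $N\to\infty$, we get $Nw_1\nu\to b$ and $L\nu\to1$. We can therefore fix $N>m$ so that $N\mathscr U(\nu)\le Nw_1\nu\le a$ for all small $\eta$, and

$$\lim_{\eta\to0}\gamma L\nu>1-E_m(b). \tag{10}$$

Consider any stationary run. The constants in $O(\cdot)$ below depend only on $N$, $m$ and $b$. Let $X_k$ count the servers that are busy in activity state 2, and let $F$ count those that work in activity state 1 in slot 0. Define

$$p_j=P(X_0=j),\qquad\theta_j=\frac LN\,\mathbb E[F;\,X_0=j].$$

Note that $\theta_m=0$. We derive two bounds on $\theta_j$ for $j<m$.

First, stationarity gives $P(X_1\ne X_0)\le2\mathbb E(X_0-X_1)^+\le2m\eta$. Apply (5) with $B=\{X=j\}$ and with $\psi$ equal to the number of servers in activity state 2. The left side is at least

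$$\frac12\mathbb E[F;X_0=j]-\frac{N}{2L}p_j=\frac N{2L}(\theta_j-p_j).$$

Hence

$$\theta_j\le p_j+O(\eta). \tag{11}$$

Second, each server counted by $F$ becomes busy in state 2 with probability $bL\eta/N$. Therefore

$$b\eta\theta_j-O(\eta^2)\le P(X_0\le j<X_1)=P(X_1\le j<X_0)\le(j+1)\eta p_{j+1}+O(\eta^2),$$

which gives

$$\theta_j\le\frac{j+1}b\,p_{j+1}+O(\eta). \tag{12}$$

We combine these bounds with the classical shadow prices of the Erlang system [17], namely $\beta_j=E_m(b)/E_j(b)\in(0,1]$. They satisfy

$$\beta_0=E_m(b),\qquad\beta_m=1,\qquad\beta_j=E_m(b)+\frac jb\,\beta_{j-1}.$$

Multiply (11) by $1-\beta_j$ and (12) by $\beta_j$, and sum over $j<m$. Every $p_j$ receives the coefficient $1-E_m(b)$. Thus $\sum_j\theta_j\le1-E_m(b)+O(\eta)$.

The total service rate is at most $(N/L)\sum_j\theta_j+m\eta$. By (10), this is less than $N\gamma\nu$ for small $\eta$. Lemma 1(i) completes the proof. ∎

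## VI. Encoding a Graph With Warm-Up Servers

Each vertex $i$ receives a server that tolerates waits much shorter than a time $t_i$. After a wait of length $t_i$, it may become cold, and warming it up is very costly. Only neighbors of $i$ generate tasks on the time scale $t_i$. Tasks on other scales are either too short or too rare to harm it.

### A. Construction

Label the vertices $mN+1,\dots,\kappa$, where $\kappa=(m+1)N$. Set

$$R=\lceil6N/\delta\rceil,\qquad d=(m+1)(m+6)(3\kappa+2),\qquad n=d+N+1,$$

$$K=(4nR^2)^n,\qquad t_k=K^{3k+1},\qquad\Gamma=K^{3\kappa+2},\qquad H=\Gamma^{m+6}.$$

These choices give

$$K^d=H^{m+1},\qquad K\ge\max\{16(2R^2)^d,\ (4n)^n,\ 9Nn^3\},\qquad e^{-K/n}\le H^{-\kappa-1}. \tag{13}$$

The last inequality holds because $(\kappa+1)\ln H\le n^2\ln K\le n^2\sqrt K\le K/n$.

Server $j$ has at most $n$ activity states, listed below in increasing order. There is one state $\langle k\rangle$ for each neighbor $k>j$, and these states are ordered by $k$.

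| State | $\mu$ | Rise probability under work | Descent probability under rest |
|---|---|---|---|
| $1$ (*cold*) | $R^{-2}$ | $\Gamma^{-3}H^{-mj}$ | $0$ |
| $2,\dots,d+1$ (*ready*) | $1-R^{-2}$ | $1/2$ | $1/t_j$ |
| $z=d+2$ (*tired*) | $R^{-2}$ | see below | $1/(2R)$ |
| $\langle k\rangle$ | $1/t_k$ | see below | $1/2$ |

If the larger neighbors are $k_1<k_2<\cdots$, use (2) to make the successive passage probabilities from $z$ equal to $H^{-k_1},H^{-(k_2-k_1)},\dots$. A task served in $z$ is then later served in $\langle k\rangle$ with probability $H^{-k}$. The top state has rise probability zero. These are warm-up servers, and their parameters are rational with polynomial bit length.

In a stationary run, let $\omega_s$ and $\iota_s$ be the probabilities that server $j$ works and rests, respectively, in state $s$. Balance between adjacent states gives

$$\rho_{s,s+1}\,\omega_s=\rho_{s+1,s}\,\iota_{s+1}. \tag{14}$$

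Call a descent from 2 to 1 a *fall*, and let $f_j$ be the rate of falls. By (14),

$$f_j=\Gamma^{-3}H^{-mj}\omega_1,\qquad\sum_{s=2}^d\omega_s\le\frac2{t_j},\qquad\omega_{d+1}=\frac{\iota_z}R. \tag{15}$$

Since $\mu\le R^{-2}$ outside the ready states, the service rate $\nu_j$ satisfies

$$|R\nu_j-\iota_z|\le2/R. \tag{16}$$

### B. A Rule for Independent Sets

Given an independent set $I$, let the servers outside $I$ rest. The servers in $I$ share a first-come-first-served line.

At the start of each slot, every server of $I$ that is in a state below $z$, holds no unit and is not yet in line joins the line. Ties are broken by label. Free units then go to the head of the line. A server that receives a unit begins a *visit*: it performs consecutive tasks until a completion leaves it outside the ready states, and then it releases the unit.

With unlimited tasks, this rule defines a finite Markov chain. The next two lemmas are proved in Appendices B and C.

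**Lemma 4.** *In every stationary version of this chain, $f_i\le\Gamma^{m+2}H^{-mi-1}$ for all $i\in I$.*

**Lemma 5.** *Let $J$ consist of $m$ neighbors of $i$, all with labels smaller than $i$. In every stationary run, the probability that all servers of $J\cup\{i\}$ rest in state $z$ in slot 0 is at most $1/\Gamma$.*

### C. Proof of Theorem 4

**Outer inclusion.** Let $\lambda\in\Lambda$ and take a stationary run with service rates $\lambda$. Let $A$ be the set of servers that rest in state $z$ in slot 0.

By Lemma 5, outside an event of probability at most $2^N/\Gamma\le1/R$, every member of $A$ has fewer than $m$ smaller neighbors in $A$. Greedy coloring then divides $A$ into $m$ independent sets. By (16),

$$R\lambda\le x+\frac3R\mathbf 1\quad\text{for some }x\in m\,\mathrm{STAB}(G).$$

The polytope $\mathrm{STAB}(G)$ is convex and downward closed, and it contains $\mathbf 1/N$. Since $3N/R\le\delta$, the outer inclusion follows.

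**Service rates under the rule.** Take a stationary version of the chain for $I$, and fix $i\in I$. Lemma 4 and (15) give $\omega_1\le1/\Gamma$. Hence $\sum_{s\le d}\omega_s\le1/R$. We also have $\omega_{d+1}\le1/R$.

No task starts in a state at or above $z$. Unfinished tasks enter $z$ at rate $\omega_{d+1}/(2R^2)$, and their mean remaining duration is at most

$$R^2+\sum_{k=1}^{\kappa}H^{-k}t_k\le2R^2.$$

Thus $\sum_{s\ge z}\omega_s\le1/R$, and server $i$ works with probability at most $3/R$.

By (14), it rests above $z$ with probability at most $2/R$. It rests below $z$ only while another server works, which has probability at most $3(N-1)/R$. Therefore $\iota_z\ge1-(3N+2)/R$, and (16) gives

$$R\nu_i\ge1-\frac{5N}R>1-\delta. \tag{17}$$

Taking $I=\{i\}$ and using Lemma 1(ii), we obtain $\mathscr U_i((1-\delta)/R)\le3/R$. This proves the utilization claim.

**Inner inclusion.** Let $\lambda=(1-\delta)x/R$, where $x_i$ is the probability that a random independent set contains $i$. At the start of each frame of $T$ slots, draw this set afresh and remove the servers whose queues are at most $T$. Let all tasks in progress finish, and then apply the rule to the remaining set until the frame ends.

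The participating servers cannot run out of tasks. There are finitely many chains and initial states, and (17) holds for all their stationary distributions. Hence the mean completion rate of each participant over the frame is at least $(1-5N/R)/R-o(1)$, uniformly as $T\to\infty$. For large $T$, Lemma 2 applies to every queue with $x_i>0$. The other queues receive no arrivals. ∎

## VII. Conclusions

For fatiguing servers, the utilization functions of [1] can be added, and Erlang's formula gives the exact worst-case loss caused by sharing. For one unit, we also found the largest region that these functions can guarantee. A single warm-up state removes any such guarantee and makes the problem essentially inapproximable.

Our scheduler uses the server parameters, and we have not optimized its delay. The hard instances use exponentially small probabilities, so Corollary 2 does not cover probabilities that are bounded below by an inverse polynomial. The analogue of Theorem 3 for $m\ge2$ remains open.

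## Appendix

### A. Proof of Theorem 3(ii)

Since $\Lambda_1$ is closed, we may decrease $\delta$ so that $\lambda':=\lambda/(1+\delta)\notin\Lambda_1$. We replace each server by one that spends almost all its working time on rare, long tasks.

**Construction.** Call a pair $(w,r)$ *dominated* if another pair $(\tilde w,\tilde r)$ of the same server has $\tilde w\le w$ and $\tilde w+\tilde r\le w+r$. Adding or deleting a dominated pair changes neither (3) nor $\Lambda_1$.

Delete dominated pairs one at a time, and order the remaining ones by $w$. If the last pair $(w,r)$ has $r>0$, append $(w+r,0)$. After relabeling,

$$w_1<\dots<w_n,\qquad r_1>\dots>r_n=0.$$

Put $\alpha_s=w_s/w_{s+1}$ for $s<n$, and fix $p\in(0,1)$ such that $1-p$ exceeds all these numbers. Take a large $L_0$ and then a small $\eta$, both common to all servers.

The new server has $n+1$ states, with $\mu(s)=p$ for $s\le n$ and $\mu(n+1)=\eta<p$. Its passage probabilities are $\alpha_1,\dots,\alpha_{n-1}$ and $\alpha_n=L_0w_n\eta$. Set $\rho_{n+1,n}=1/2$ and

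$$\rho_{s+1,s}=\frac{\alpha_s}{(1-p)L_0(r_s-\alpha_sr_{s+1})},\qquad s<n.$$

These numbers lie in $(0,1)$ when $L_0$ is large.

A task started in $s\le n$ spends mean time $L_0w_s$ in the top state and at most $1/p$ elsewhere. The new mean recovery times satisfy $r'_{n+1}=0$ and

$$r'_s=\frac{\alpha_s}{(1-p)\rho_{s+1,s}}+\alpha_sr'_{s+1}.$$

Thus, for $s\le n$,

$$L_0w_s\le w'_s\le L_0w_s+1/p,\qquad L_0r_s\le r'_s\le L_0r_s+O(\eta).$$

The top pair $(1/\eta,0)$ is dominated for small $\eta$. Fix $L_0$ so large that, for all small $\eta$, the numbers $w'_s$ and $w'_s+r'_s$ are at most $1+\delta$ times $L_0w_s$ and $L_0(w_s+r_s)$, respectively. Rescaling $y$ in (3) then gives (8) with $L=(1+\delta)L_0$.

**Instability.** Suppose that $\lambda/L=\lambda'/L_0$ is stabilizable. Take a stationary run with these service rates and with start rates $y_{is}$. Let $B$ be the set of joint states in which no server is busy in its top state. Since $m=1$,

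$$1-P(B)\ge L_0\sum_j\sum_{s\le n_j}y_{js}w_{js}.$$

The set $B$ is entered, and hence left, at rate at most $\eta$.

Apply (5) with $\psi=h(S)$ for the new server $i$. The maximum of this function does not depend on $\eta$. It can increase only in slots that begin in $B$, and its conditional mean decrease in a slot is at most 1. By (4),

$$L_0\sum_{s\le n_i}y_{is}r_{is}\le P(B)+O(\eta).$$

Finally, (4) gives $y_{i,n_i+1}\le\eta$. Hence $(L_0y_{is})_{s\le n_i}$ satisfies (6) for $\lambda'$, up to errors $O(\eta)$. If this held for arbitrarily small $\eta$, compactness would give $\lambda'\in\Lambda_1$, a contradiction. ∎

### B. Proof of Lemma 4

**Length of a visit.** Give the state $\langle k\rangle$ the *type* $k$, and give all other states type 0. Write $k(s)$ for the type of $s$.

A visit works in state $s$ with probability at most $H^{-k(s)}$. Once it is there, each slot ends its stay with probability at least $1/t_{k(s)}$, and it never returns. A visit longer than $v$ spends more than $v/n$ slots in some state. Therefore, from any starting state,

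$$P(\text{length}>v)\le e\sum_sH^{-k(s)}\exp\Big(-\frac v{nt_{k(s)}}\Big). \tag{18}$$

**Blocking of all units.** Let $b(v)$ be the probability that, in slot 0, all $m$ units are held by visits of total length greater than $v$. Such a visit, if begun in slot $-l$, has length greater than $\max(v,l)$.

Take a union bound over the $m$ servers, their starting slots and their starting states. For each such choice, the $m$ visits can be sampled independently in advance, so their bounds (18) multiply. Moreover,

$$\sum_{l\ge0}e^{-\max(v,l)/(nt)}\le(v+1+nt)\,e^{-v/(nt)}.$$

Put $v_k=Kt_k$, and take $v=v_{k-1}$ with $1\le k\le i$. A state of type below $k$ has exponential factor at most $e^{-K/n}\le H^{-\kappa-1}$. Every other state has $H^{-k(s)}\le H^{-k}$. Also, $v+1+nt_{k(s)}\le3nt_\kappa$. By (13),

$$b(v_{k-1})\le\big(9Nn^3t_\kappa H^{-k}\big)^m\le\Gamma^mH^{-mk}. \tag{19}$$

Because $I$ is independent and contains $i$, none of its servers has a state of type $i$. For $k=i$, the bound therefore improves to

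$$b(v_{i-1})\le\Gamma^mH^{-m(i+1)}. \tag{20}$$

**Waiting time.** Let $\mathcal J$ be the event that server $i$ joins the line in slot 0 in state $d+1$. Let $V$ be the number of slots that it then waits.

During this wait, all units are held, and each other server contributes at most one visit. Visits of length at most $v$ thus touch at most $(N-1)v$ of the waiting slots. If $V>Nv$, then in one of the first $Nv$ slots all units are held by longer visits. Hence

$$P(\mathcal J,\ V>Nv_{k-1})\le Nv_{k-1}\,b(v_{k-1})\le\Gamma\,b(v_{k-1}). \tag{21}$$

**Falls.** Visits end outside the ready states, so in stationarity a server joins the line only in state 1 or $d+1$. Every fall therefore occurs during a wait that began in state $d+1$, and each wait contains at most one fall.

The time $D$ needed to descend from $d+1$ to 1 is a sum of $d$ independent geometric variables of mean $t_i$. It is independent of $(\mathcal J,V)$, because the wait is determined by the servers ahead of $i$. By stationarity, $f_i=P(\mathcal J,\,D\le V)$. For $0\le k<i$,

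$$P(D\le Nv_k)\le(Nv_k/t_i)^d\le K^{-d(i-k)}=H^{-(m+1)(i-k)}.$$

Split the range of $D$ at $Nv_0,\dots,Nv_{i-1}$. Then (19)–(21) give

$$f_i\le\Gamma^{m+1}\Big(\sum_{k=0}^{i-1}H^{-mk-(m+1)(i-k)}+H^{-m(i+1)}\Big).$$

Each of the $i+1\le\Gamma$ terms in parentheses is at most $H^{-mi-1}$. ∎

### C. Proof of Lemma 5

Let $\mathcal E$ be the event in the lemma. Generate the transitions from slot 0 onward as follows. For each server, activity state and action, prepare an independent list of i.i.d. outcomes, and read the next entry whenever that state and action occur. Give server $i$ a fresh collection of lists from slot $t_i$ onward. All lists are independent of $\mathcal E$ and of the scheduler's randomization.

For $j\in J$, let $\mathcal D_j$ be the event that each rest list of $j$, for the states above 1, shows a descent among its first $\lfloor t_i/n\rfloor$ entries. Define $\mathcal D_i$ in the same way from the fresh lists of $i$. All the descent probabilities involved are at least $1/t_i$. Hence each of these events has probability at least

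$$(1-e^{-1/(2n)})^n\ge(4n)^{-n}\ge1/K.$$

For $j\in J$, let $\mathcal F_j$ be the event that the work lists of $j$ would carry a task from state 2 to $\langle i\rangle$, after which it would last at least $2t_i$ more slots. The lists are indexed by state. On $\mathcal F_j$, the same therefore happens to the first task of $j$ if it starts anywhere in $\{2,\dots,z\}$.

Each ready state has passage probability at least $1/(2R^2)$, and $\mu\le1/t_i$ from $\langle i\rangle$ onward. Since $(1-1/t_i)^{2t_i}\ge1/16$, (13) gives

$$H^{-i}/K\le P(\mathcal F_j)\le H^{-i}.$$

These $2m+1$ events are independent. Their intersection $\Omega$ is independent of $\mathcal E$, and

$$P(\Omega)\ge K^{-2m-1}H^{-mi}\ge H^{-mi}/\Gamma.$$

Let $\mathcal G_j$ be the event that $j$ falls during $[0,t_i)$ without having worked since slot 0. It does not depend on the work lists of $j$. Consequently,

$$P(\mathcal G_j\cap\mathcal F_j)\le H^{-i}t_if_j.$$

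Suppose that $\mathcal E\cap\Omega$ occurs and that no $\mathcal G_j$ does. By $\mathcal D_j$, each $j\in J$ starts its first task before slot $t_i$, in one of the states $2,\dots,z$. By $\mathcal F_j$, these tasks occupy all $m$ units throughout $[t_i,2t_i)$. Server $i$ must rest during this interval, and $\mathcal D_i$ brings it to state 1. It has therefore fallen during $[0,2t_i)$. We conclude that

$$P(\mathcal E)\,\frac{H^{-mi}}\Gamma\le2t_if_i+H^{-i}t_i\sum_{j\in J}f_j.$$

By (15), $f_j\le\Gamma^{-3}H^{-mj}$ for every server. The labels satisfy $m(i-j)\le mN\le i$, so $H^{-i-mj}\le H^{-mi}$. Hence

$$P(\mathcal E)\le(m+2)\,t_i\,\Gamma^{-2}\le1/\Gamma.\qquad∎$$
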